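\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumpt}{Assumption}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Rb{\mathbb R}
\def\Xc{\mathcal X}
\def\Dc{\mathcal D}
\def\Hc{\mathcal H}
\def\Cc{\mathcal C}
\def\1{\mathbf 1}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\begin{frontmatter}

\title{The exact order at which conditional U-statistics identify\\ a boundedly complete conditional law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional U-statistics summarize the law of a response $X$ given a covariate $Z$. We ask from which order on this summary loses nothing. Let $g$ be a kernel of order $m\ge2$ that separates signed densities, and assume that the conditional law is boundedly complete. We prove that the conditional functionals of order $3m-2$ generated by $g$ identify this law among all laws with the same covariate distribution, up to a map that preserves $g$. For every $m$, there are examples where the order $3m-3$ fails. For a continuous real response, the conditional ranking probabilities of four observations thus determine a boundedly complete law up to an increasing transformation. Those of three observations never do so, provided the conditional densities are nearly constant on a common interval. For real responses, we also prove a stability inequality and an exponential bound for an estimator based on rankings of quadruples. Applications include proportional hazards, conditional copulas and distances.
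\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider independent copies $(X_i,Z_i)$ of a pair $(X,Z)$, where the response $X$ lives in a standard Borel space $\Xc$ and the covariate $Z$ lives in $\Rb^p$. The conditional U-statistics of Stute~\cite{stute} estimate functionals such as
\[
\theta(z_1,\dots,z_m)=\EE\big[g(X_1,\dots,X_m)\,\big|\,Z_1=z_1,\dots,Z_m=z_m\big].
\]
Derumigny~\cite{derumigny} uses them to describe how the covariate acts on the law of the response, through a regression model $\Lambda(\theta)=\psi^T\beta$. Functional response models~\cite{kowalski} and probabilistic index models~\cite{thas} are of the same nature.

How much of the conditional law does such a description retain? Take a real response and set
\begin{equation}\label{eq:theta}
\theta_k(z_1,\dots,z_k):=\PP\big(X_1<\dots<X_k\,\big|\,Z_1=z_1,\dots,Z_k=z_k\big).
\end{equation}
The leading example of \cite{derumigny} is $\theta_2$. A larger $k$ gives a finer description, but the U-statistic then has about $n^k$ terms. One might expect every new order to bring new information, as every new moment does. With a binary covariate, no finite order is indeed enough in general. We show that, for a sufficiently rich covariate, the hierarchy stops at $k=4$.

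To treat all kernels at once, fix $m\ge2$ and a standard Borel space $\mathcal Y$. A \emph{model} consists of a standard Borel space $\Xc$, a measurable kernel $g:\Xc^m\to\mathcal Y$ and a law for $(X,Z)$. For $k\ge m$, let $\mathfrak I_{m,k}$ be the set of injections from $\{1,\dots,m\}$ to $\{1,\dots,k\}$, and let
\[
G_k:=\big(g(X_{\sigma(1)},\dots,X_{\sigma(m)})\big)_{\sigma\in\mathfrak I_{m,k}}.
\]
The conditional functionals of order $k$ \emph{generated by} $g$ are the functions $\EE[\varphi(G_k)\,|\,Z_1=z_1,\dots,Z_k=z_k]$, with $\varphi$ bounded and measurable. Objects of a second model carry a tilde. Two models \emph{agree at order} $k$ if they have the same covariate law and the same such functionals, that is, if
\[
(\tilde G_k,\tilde Z_1,\dots,\tilde Z_k)\overset{law}{=}(G_k,Z_1,\dots,Z_k).
\]
For $g=\1\{x_1\le x_2\}$ and in the absence of ties, these functionals are linear combinations of $\theta_k$ evaluated at permuted arguments.

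Our main theorem assumes that the conditional law is boundedly complete and that $g$ separates signed densities. Then any model that agrees with it at order $3m-2$ is a copy of it, and so agrees with it at all orders. Nothing is assumed about the competing model. The number $3m-2$ cannot be lowered for any $m$.

Classical reconstruction theorems use all orders. This is the case for metric measure spaces \cite{gromov}, for graph limits \cite{lovasz} and for signatures of paths \cite{chen,hambly}; note that $\theta_k$ is the $k$-th signature tensor of the path $x\mapsto(F_{X|Z=z}(x))_z$ when this path is continuous. Four points are known to characterize some special objects, such as constant graphons \cite{cgw} and the independence copula \cite{yanagimoto,kral}. Graphons determined by a finite order are however exceptional \cite{ls}. Identification from order three is known inside restricted classes: location families \cite{yellott}, Gaussian utilities \cite{cdfm}, and paths built on a fixed finite dictionary \cite{pss}. Conditional subgraph probabilities are estimated in \cite{ding}, and rooted subgraph densities are used to identify latent positions in \cite{sogan}. To our knowledge, no earlier result gives one fixed order that identifies every boundedly complete law against unrestricted alternatives.

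We borrow three ideas. Forcing a structure through an equality case of the Cauchy--Schwarz inequality is standard in the theory of quasirandomness \cite{cgw,kral}. Step 3 of our main proof is a version of the multiplicative domain argument \cite{choi}. Part (ii) of Theorem~\ref{thm:main} follows the operator diagonalization idea of Hu and Schennach~\cite{hu}.

Section~\ref{sec:ident} contains the identification results and the matching counterexamples. Section~\ref{sec:est} gives non-asymptotic bounds for real responses, and Section~\ref{sec:appl} treats examples. The proofs are gathered in the Appendix.

\section{Identification properties of conditional U-statistics}\label{sec:ident}

\subsection{General kernels}

Let $\mu$ be the law of $X$. Our first assumption is a classical way of saying that the covariate is rich.

\begin{assumpt}[bounded completeness]\label{a:complete}
If $h$ is bounded and measurable and $\EE[h(X)\,|\,Z]=0$ a.s., then $h(X)=0$ a.s.
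\end{assumpt}

It holds for an exponential family with sufficient statistic $X$, as soon as the support of the natural parameter has an interior point \cite[Theorem 4.3.1]{lehmann}. Many nonparametric examples are given in \cite{andrews}.

The second assumption concerns the kernel. Each Borel set $B\subset\mathcal Y^{m!}$ defines an indicator $W_B:=\1\{G_m\in B\}$, which is a function on $\Xc^m$. We write it $W_B(x,y)$, with $x\in\Xc$ and $y\in\Xc^{m-1}$.

\begin{assumpt}[separation]\label{a:sep}
If $h\in L^1(\mu)$ and, for every $B$, $\int h(x)W_B(x,y)\,d\mu(x)=0$ for $\mu^{\otimes(m-1)}$-almost every $y$, then $h=0$.
\end{assumpt}

We will see that it holds for the order on $\Rb$ whenever $\mu$ has no atoms, and for the Euclidean distance whatever $\mu$ is. The next theorem is proved in \ref{app:main}.

\begin{thm}[Identification at order $3m-2$]\label{thm:main}
Let a model satisfy Assumptions \ref{a:complete} and \ref{a:sep}. Suppose that one of the following holds:
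\begin{enumerate}
\item[(i)] an arbitrary second model agrees with it at order $3m-2$;
\item[(ii)] a second model, which also satisfies Assumptions \ref{a:complete} and \ref{a:sep}, agrees with it at order $2m-1$.
\end{enumerate}
Then there is a measurable map $\tau:\tilde\Xc\to\Xc$ such that
\[
\big(\tau(\tilde X),\tilde Z\big)\overset{law}{=}(X,Z)
\qquad\text{and}\qquad
\tilde g(\tilde X_1,\dots,\tilde X_m)=g\big(\tau(\tilde X_1),\dots,\tau(\tilde X_m)\big)\quad\text{a.s.}
\]
In particular, the two models agree at every order.
\end{thm}

In case (i), the assumptions have to be checked only for a postulated law, and not for the unknown law of the data. The following proposition, proved in \ref{app:sharp}, shows that both orders are exact and that neither assumption can be removed.

\begin{prop}[Optimality]\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every $m\ge2$, Theorem \ref{thm:main} becomes false if $3m-2$ is replaced by $3m-3$ in (i), or if $2m-1$ is replaced by $2m-2$ in (ii).
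\item[(b)] Without Assumption \ref{a:sep}, no order depending only on $m$ is sufficient in (i).
\item[(c)] Without Assumption \ref{a:complete}, no fixed order is sufficient in (i), even for $g=\1\{x_1\le x_2\}$, a uniform $X$ and a binary $Z$.
\end{enumerate}
\end{prop}

\subsection{Real-valued responses}

In this part and in Section \ref{sec:est}, $X$ is real and its distribution function $F_X$ is continuous. Rankings are invariant under increasing transformations, so the most they can reveal is the law of $(U,Z)$, where $U:=F_X(X)$. We describe this law by
\[
C_t(u)=C(u,t):=\PP(U\le u,\ Z\le t),\qquad u\in[0,1],\quad t\in(-\infty,\infty]^p.
\]

\begin{cor}[Four observations suffice]\label{cor:four}
Under Assumption \ref{a:complete}, let $(\tilde X,\tilde Z)$ be any pair with $\tilde X$ real, $\tilde Z$ distributed as $Z$, and $\tilde\theta_4=\theta_4$ almost everywhere. Then $F_{\tilde X}$ is continuous and $\tilde C=C$.
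\end{cor}

This is proved in \ref{app:real}. The counterexamples of Proposition \ref{prop:sharp}(a) are built for the purpose. For rankings, the failure of order three is not exceptional: it occurs under the following local condition.

\begin{assumpt}\label{a:flat}
There is a compact interval $J$ of positive length on which the law of $X$ given $Z=z$ has a density $f_z$ with $0<\sup_J f_z\le\frac43\inf_J f_z$, for every $z$.
\end{assumpt}

This holds whenever $z$ ranges over a compact set and $f_z(x)$ is positive and jointly continuous for $x$ in some interval.

\begin{thm}[Three observations do not suffice]\label{thm:three}
Under Assumptions \ref{a:complete} and \ref{a:flat}, there is a pair $(\tilde X,\tilde Z)$, with $F_{\tilde X}$ continuous and $\tilde Z$ distributed as $Z$, such that $\tilde\theta_3=\theta_3$ and $\tilde C\ne C$.
\end{thm}

The construction is explicit and is given in \ref{app:fold}. On $J$, we keep the best affine approximation of each conditional distribution function, and we fold the remainder three times.

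On the positive side, it is enough to record which observation is the largest. Completeness can also be weakened at the price of a higher order. Set $\vartheta_k:=\PP\big(X_1>\max(X_2,\dots,X_k)\,|\,Z_1,\dots,Z_k\big)$, seen as a function of the covariates.

\begin{prop}\label{prop:winner}
Let $d\ge0$ be an integer such that the functions $u\mapsto u^jC_t(u)$, for $0\le j\le d$ and all $t$, span a dense subspace of $L^2(0,1)$. Let $F_{\tilde X}$ be continuous, $\tilde Z$ distributed as $Z$, and $\tilde\vartheta_k=\vartheta_k$ almost everywhere for $3\le k\le 2d+4$. Then $\tilde C=C$.

One can take $d=0$ under Assumption \ref{a:complete}. One can take $d=1$ for the incomplete family $X\,|\,Z=z\sim\mathcal N(0,z^2)$, when $Z>0$ and its support contains an interval.
\end{prop}

The proof is in \ref{app:real}.

\section{Theoretical properties of an estimator based on quadruples}\label{sec:est}

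\subsection{A stability inequality}

Let $\Cc$ be the set of all distribution functions on $[0,1]\times\Rb^p$ with a uniform first margin. For $C\in\Cc$, let $\Gamma_C(t,t')\in[0,1]^3$ be the vector of the probabilities of the events
\begin{equation}\label{eq:events}
\begin{gathered}
\{X_3<X_1,\ Z_3\le t\},\qquad
\{X_3<X_1,\ X_4<X_1,\ Z_3\le t,\ Z_4\le t'\},\\
\{X_3<X_1,\ X_4<X_2<X_1,\ Z_3\le t,\ Z_4\le t'\}.
\end{gathered}
\end{equation}
These are integrals of $\theta_4$ and its permutations. We measure the strength of completeness by
\[
\rho_C(R):=\inf\Big\|\1\{v<u\}-\sum_{i,j=1}^RK_{ij}\,C_{t_i}(u)\,C_{t_j}(v)\Big\|_{L^2([0,1]^2)},\qquad R=1,2,\dots,
\]
where the infimum is over all points $t_1,\dots,t_R$ and all real matrices $K$ with $\sum_{i,j}|K_{ij}|\le R$. Define
\[
\omega_C(\delta):=\inf_{R\ge1}\big(\rho_C(R)+R^{3/2}\delta^{1/2}\big)^{1/6}.
\]

\begin{thm}[Stability]\label{thm:stable}
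There is a universal constant $c_1$ such that, for all $C,\tilde C\in\Cc$,
\[
\|\tilde C-C\|_\infty\le c_1\,\omega_C\big(\|\Gamma_{\tilde C}-\Gamma_C\|_\infty\big).
\]
If $C$ satisfies Assumption \ref{a:complete}, then $\omega_C(\delta)\to0$ as $\delta\to0$.
\end{thm}

This theorem is proved in \ref{app:stable}. The modulus does not depend on $\tilde C$. By Theorem \ref{thm:three}, no such statement can hold at order three.

\subsection{Non-asymptotic bounds in probability for $\hat C$}

Split a sample of size $n\ge4$ into $N:=[n/4]$ disjoint quadruples. Suppose that we observe only the covariates and the ranking inside each quadruple. Let $\hat\Gamma$ be the vector of empirical frequencies of the events (\ref{eq:events}), and choose $\hat C\in\Cc$ with
\begin{equation}\label{eq:est}
\|\Gamma_{\hat C}-\hat\Gamma\|_\infty\le\inf_{C'\in\Cc}\|\Gamma_{C'}-\hat\Gamma\|_\infty+1/N.
\end{equation}
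The minimization is over all of $\Cc$, with no bandwidth and no penalty.

\begin{cor}[Exponential bound for $\hat C$]\label{cor:exp}
There is a universal constant $c_2$ such that, for every $x>0$, with probability at least $1-\exp(-2Nx^2)$, every solution of (\ref{eq:est}) satisfies
\[
\|\hat C-C\|_\infty\le c_1\,\omega_C\big(c_2\sqrt{p/N}+2x\big).
\]
Under Assumption \ref{a:complete}, $\|\hat C-C\|_\infty\to0$ almost surely.
\end{cor}

The proof is in \ref{app:stable}. The rate is polynomial in $n$ if $\rho_C$ decreases polynomially. We do not claim that it is optimal, and we do not study the numerical solution of (\ref{eq:est}).

\section{Applications and examples}\label{sec:appl}

We start with the example of \cite[Section 4]{derumigny}. There, $Z$ is a standard Gaussian variable truncated to $[-1,1]$, and $X\,|\,Z=z\sim\mathcal N(z,1)$. Assumption \ref{a:complete} holds. On $J=[-1/8,1/8]$, each log-density varies by at most $1/4+1/128<\log(4/3)$, so Assumption \ref{a:flat} holds too. Hence $\theta_4$ characterizes this law up to an increasing transformation, and $\theta_3$ does not.

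Corollary \ref{cor:four} also tells us what a conditional U-statistics regression of order four assumes. Suppose that $\Lambda(\theta_4)=\psi^T\beta$ with $\Lambda$ strictly increasing, and fix the covariate law. If one boundedly complete law with continuous $F_X$ satisfies this equation for a given $\beta$, then every solution for that $\beta$ has the same $C$. The only nuisance parameter left is the marginal law of $X$.

\medskip

\emph{Proportional hazards.} Let $\lambda>0$ be a function of the covariate such that the support of $\lambda(Z)$ contains an interval. If $X$ is exponential with rate $\lambda(z)$ given $Z=z$, then Assumption \ref{a:complete} holds and $\theta_k$ is given by the Plackett--Luce formula
\begin{equation}\label{eq:luce}
\theta_k(z_1,\dots,z_k)=\prod_{j=1}^k\frac{\lambda(z_j)}{\lambda(z_j)+\dots+\lambda(z_k)}.
\end{equation}
By Corollary \ref{cor:four}, any real response that satisfies (\ref{eq:luce}) with $k=4$ follows Cox's model: there is a nondecreasing $H$ with $\PP(H(X)>x\,|\,Z)=e^{-\lambda(Z)x}$ for $x\ge0$. If $\lambda$ is bounded, Theorem \ref{thm:three} applies with $J=[0,\log(4/3)/\sup\lambda]$. It gives a law outside Cox's model that satisfies (\ref{eq:luce}) for $k\le3$. Yellott's characterization by triples \cite{yellott} is stated within location families. Among all conditional laws, and for such a bounded $\lambda$, the right number is four.

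\medskip

\emph{Conditional copulas.} For a vector $X=(X^{(1)},\dots,X^{(q)})$, take $g(x,y)=(\1\{x^{(i)}\le y^{(i)}\})_{i\le q}$. Completeness is needed only for each margin, which is possible with a scalar covariate.

\begin{cor}\label{cor:copula}
Suppose that each $X^{(i)}$ has a continuous distribution function $F_i$, and that each pair $(X^{(i)},Z)$ satisfies Assumption \ref{a:complete}. Any model on $\Rb^q$ with the same kernel that agrees with this one at order $\max(4,q+1)$ has the same law of $\big(F_1(X^{(1)}),\dots,F_q(X^{(q)}),Z\big)$.
\end{cor}

For $q=2$ and under these assumptions, the rank functionals of order four thus determine all the others. This includes the conditional version of Hoeffding's dependence measure, whose kernel has order five.

\medskip

\emph{Distances.} The kernel of Gini's mean difference is the Euclidean distance $g(x,y)=|x-y|$. The conditional law of the six distances between four observations is then enough.

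\begin{cor}\label{cor:dist}
Let $X\in\Rb^q$ satisfy Assumption \ref{a:complete}. If $\tilde X\in\Rb^q$ and the two models agree at order four for the Euclidean distance, then $(\iota(\tilde X),\tilde Z)$ has the law of $(X,Z)$ for some isometry $\iota$ of $\Rb^q$.
\end{cor}

Both corollaries are proved in \ref{app:appl}.

\begin{thebibliography}{99}\small
\bibitem{andrews} D.~W.~K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. \emph{J. Econometrics}, 199:213--220, 2017.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chen} K.-T. Chen. Integration of paths, a faithful representation of paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.}, 89:395--407, 1958.
\bibitem{cdfm} Y.~Cherapanamjeri, C.~Daskalakis, G.~Farina and S.~Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839, 2025.
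\bibitem{choi} M.-D. Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. \emph{Illinois J. Math.}, 18:565--574, 1974.
\bibitem{cgw} F.~R.~K. Chung, R.~L. Graham and R.~M. Wilson. Quasi-random graphs. \emph{Combinatorica}, 9:345--362, 1989.
\bibitem{derumigny} A.~Derumigny. Estimation of a regular conditional functional by conditional U-statistics regression. arXiv:1903.10914, 2019.
\bibitem{ding} W.~Ding. Nonparametric subgraph regression. arXiv:2611.07240, 2026.
\bibitem{gromov} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.
\bibitem{halmos} P.~R. Halmos. \emph{Lectures on Ergodic Theory}. Mathematical Society of Japan, 1956.
\bibitem{hambly} B.~Hambly and T.~Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171:109--167, 2010.
\bibitem{hu} Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.
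\bibitem{kowalski} J.~Kowalski and X.~M. Tu. \emph{Modern Applied U-Statistics}. Wiley, 2008.
\bibitem{kral} D.~Kr\'al' and O.~Pikhurko. Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.}, 23:570--579, 2013.
\bibitem{lehmann} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}, 3rd edition. Springer, 2005.
\bibitem{lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{ls} L.~Lov\'asz and B.~Szegedy. Finitely forcible graphons. \emph{J. Combin. Theory Ser. B}, 101:269--301, 2011.
\bibitem{pss} M.~Pfeffer, A.~Seigal and B.~Sturmfels. Learning paths from signature tensors. \emph{SIAM J. Matrix Anal. Appl.}, 40:394--416, 2019.
\bibitem{sogan} R.~B. Sogan and T.~Rebafka. Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358, 2026.
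\bibitem{stute} W.~Stute. Conditional U-statistics. \emph{Ann. Probab.}, 19:812--825, 1991.
\bibitem{thas} O.~Thas, J.~De Neve, L.~Clement and J.-P. Ottoy. Probabilistic index models. \emph{J. R. Stat. Soc. Ser. B}, 74:623--671, 2012.
\bibitem{yanagimoto} T.~Yanagimoto. On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.}, 22:57--63, 1970.
\bibitem{yellott} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.}, 15:109--144, 1977.
\end{thebibliography}

\appendix

\section{Notations and preliminary lemmas}

We write $X_{i:j}$ for $(X_i,\dots,X_j)$. Inner products and norms without a subscript are those of the relevant $L^2$ space. The letters $a$ and $b$ denote bounded measurable functions of the covariates, and we set $r_b(x):=\EE[b(Z)\,|\,X=x]$.

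\begin{lemma}\label{lem:tensor}
Under Assumption \ref{a:complete}, the functions $r_b$ are dense in $L^1(\mu)$. Moreover, if $H$ is bounded and $\EE[H(X_{1:j})\,b_1(Z_1)\cdots b_j(Z_j)]=0$ for all $b_1,\dots,b_j$, then $H=0$ $\mu^{\otimes j}$-almost everywhere.
\end{lemma}

\begin{proof}
The $r_b$ form a vector space, whose annihilator in $L^\infty(\mu)$ is trivial by assumption. The Hahn--Banach theorem gives the first claim. Their tensor products then span a dense subspace of $L^1(\mu^{\otimes j})$, and $H$ annihilates it.
\end{proof}

The next lemma is a form of the classical fact that a multiplicative isometry comes from a point map \cite{halmos}.

\begin{lemma}\label{lem:map}
Let $A:L^2(\mu)\to L^2(\tilde\mu)$ be a linear isometry with $A1=1$. Let $(h_j)_{j\ge1}$ be bounded functions that are dense in $L^1(\mu)$. Suppose that there are bounded functions $\tilde h_j$ with $A(h_jf)=\tilde h_j\,Af$ for all $f\in L^2(\mu)$. Then $Af=f\circ\tau$ for a measurable map $\tau:\tilde\Xc\to\Xc$ that sends $\tilde\mu$ to $\mu$.
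\end{lemma}

\begin{proof}
Put $\Phi:=(h_j)_j$ and $\tilde\Phi:=(\tilde h_j)_j$. For a polynomial $Q$ in finitely many coordinates, we have $A(Q\circ\Phi)=Q\circ\tilde\Phi$. Taking the inner product with $A1=1$ shows that $\Phi$ and $\tilde\Phi$ have the same mixed moments. Their coordinates are bounded, so they have the same law $\nu$.

By density, $\Phi$ generates the Borel $\sigma$-field up to null sets. Since $\Xc$ is standard Borel, there is a measurable $\kappa$ with $\kappa\circ\Phi=\mathrm{id}$ $\mu$-almost everywhere. Then $\Phi\circ\kappa=\mathrm{id}$ $\nu$-almost everywhere. The map $\tau:=\kappa\circ\tilde\Phi$ has law $\mu$ and satisfies $\Phi\circ\tau=\tilde\Phi$ almost everywhere. Hence $Af=f\circ\tau$ for $f=Q\circ\Phi$, and such functions are dense in $L^2(\mu)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Define the bounded functions
\[
f_{B,a}(x):=\EE\big[W_B(x,X_{2:m})\,a(Z_{2:m})\big],\qquad
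\phi_{B,b}(y):=\EE\big[W_B(X,y)\,b(Z)\big].
\]
Let $\Dc$ be the linear span of the $f_{B,a}$. It contains the constants. Let $\Hc$ be the closed span of the $\phi_{B,b}$ in $L^2(\mu^{\otimes(m-1)})$. The assumptions give two facts.
\begin{itemize}
\item[(F1)] If $h\in L^1(\mu)$ annihilates $\Dc$, then $h=0$. In particular, $\Dc$ is dense in $L^2(\mu)$. Indeed, $y\mapsto\int h(x)W_B(x,y)\,d\mu(x)$ is bounded, so it vanishes by Lemma \ref{lem:tensor}, and Assumption \ref{a:sep} applies.
\item[(F2)] Every $W_B$ belongs to the Hilbert tensor product $L^2(\mu)\otimes\Hc$. Indeed, let $\chi\perp\Hc$. The function $x\mapsto\langle W_B(x,\cdot),\chi\rangle$ is bounded and has conditional mean zero given $Z$, so it vanishes.
\end{itemize}

\subsection{Proof of (i)}

Let $f,f',f''$ be functions of the form $f_{B,a}$, and let $\phi,\phi'$ be of the form $\phi_{B,b}$. By Fubini's theorem, each quantity in the table below is the expectation of a function of $(G_k,Z_{1:k})$, and this function does not depend on the model.
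\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
quantity & $\|W_B\|^2,\ \EE[f(X)b(Z)]$ & $\langle\phi,\phi'\rangle$ & $\langle f,f'\rangle$ & $\langle W_B,f\otimes\phi\rangle$ & $\int ff'f''\,d\mu$\\ \hline
$k$ & $m$ & $m+1$ & $2m-1$ & $2m$ & $3m-2$
\end{tabular}
\end{center}
To obtain $k$, count the integration variables, then add $m-1$ new observations for each factor $f$ and one for each factor $\phi$. For example,
\[
\langle W_B,f_{B',a}\otimes\phi_{B'',b}\rangle
=\EE\big[W_B(X_{1:m})\,W_{B'}(X_1,X_{m+1:2m-1})\,a(Z_{m+1:2m-1})\,W_{B''}(X_{2m},X_{2:m})\,b(Z_{2m})\big].
\]
As $m\ge2$, all these values of $k$ are at most $3m-2$. So all these quantities are the same in both models.

\medskip
\emph{Step 1: two isometries.} Since inner products are preserved, the rules $Af_{B,a}:=\tilde f_{B,a}$ and $A'\phi_{B,b}:=\tilde\phi_{B,b}$ extend to well-defined linear isometries
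\[
A:L^2(\mu)\to L^2(\tilde\mu),\qquad A':\Hc\to L^2(\tilde\mu^{\otimes(m-1)}).
\]
We have $A1=1$, and $Ah$ is bounded for $h\in\Dc$. The map $A$ need not be onto. By continuity, the last column of the table gives
\begin{equation}\label{eq:cubic}
\int(Ah)(Af)(Af')\,d\tilde\mu=\int hff'\,d\mu,\qquad h\in\Dc,\quad f,f'\in L^2(\mu).
\end{equation}

\emph{Step 2: the sections of $\tilde W_B$ lie in the range of $A$.} By the fourth column, $\langle\tilde W_B,(A\otimes A')\Psi\rangle=\langle W_B,\Psi\rangle$ for every $\Psi\in L^2(\mu)\otimes\Hc$. By (F2), we may take $\Psi=W_B$. Therefore
\[
\|\tilde W_B-(A\otimes A')W_B\|^2=\|\tilde W_B\|^2-2\|W_B\|^2+\|W_B\|^2=0.
\]
Thus $\tilde W_B$ is fixed by the projection $AA^*$ acting on its first variable. Equivalently, $\tilde W_B(\cdot,y)\in\Ran A$ for almost every $y$. The family $(\tilde W_B)_B$ is stable under permutations of the $m$ variables, so the same holds for each variable. Hence
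\begin{equation}\label{eq:range}
\tilde W_B\in\Ran A^{\otimes m}\quad\text{for every }B.
\end{equation}

\emph{Step 3: $A$ is multiplicative.} Let $e\in L^2(\mu)$ be such that $Ae$ takes its values in $\{0,1\}$. For $h\in\Dc$, equation (\ref{eq:cubic}) gives
\[
\int he^2\,d\mu=\int(Ah)(Ae)^2\,d\tilde\mu=\langle Ah,Ae\rangle=\int he\,d\mu.
\]
So $e^2=e$ by (F1). Using $(Ae)^2=Ae$ and (\ref{eq:cubic}) twice more, we get
\[
\|(Ae)(Ah)-A(eh)\|^2=\int eh^2\,d\mu-2\int e^2h^2\,d\mu+\int e^2h^2\,d\mu=0.
\]
As $\Dc$ is dense, multiplication by $Ae$ maps the closed subspace $\Ran A$ into itself.

By Step 2, this applies to almost every section $\tilde W_B(\cdot,y)$. Let $f\in L^2(\mu)$ and $\chi\perp\Ran A$. By Fubini's theorem,
\[
\langle\tilde f_{B,a}\,Af,\chi\rangle=\EE\Big[a(\tilde Z_{2:m})\,\big\langle\tilde W_B(\cdot,\tilde X_{2:m})\,Af,\chi\big\rangle\Big]=0.
\]
Hence $(Ah)(Af)\in\Ran A$ for every $h\in\Dc$. Equation (\ref{eq:cubic}) says that $A^*\big((Ah)(Af)\big)=hf$. It follows that
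\[
A(hf)=(Ah)(Af),\qquad h\in\Dc,\quad f\in L^2(\mu).
\]
We apply Lemma \ref{lem:map} to a countable dense subset of $\Dc$, and obtain $Af=f\circ\tau$.

\medskip
\emph{Step 4: $\tau$ preserves the covariate and the kernel.} The first column gives $\EE[f(\tau(\tilde X))b(\tilde Z)]=\EE[f(X)b(Z)]$ for $f\in\Dc$, and then for all $f\in L^2(\mu)$. So $(\tau(\tilde X),\tilde Z)$ has the law of $(X,Z)$.

By (\ref{eq:range}), $\tilde W_B=W'_B\circ(\tau,\dots,\tau)$ for some function $W'_B$, which takes its values in $\{0,1\}$ almost everywhere. Agreement at order $m$ yields
\[
\EE\Big[W'_B(X_{1:m})\prod_ib_i(Z_i)\Big]
=\EE\Big[\tilde W_B(\tilde X_{1:m})\prod_ib_i(\tilde Z_i)\Big]
=\EE\Big[W_B(X_{1:m})\prod_ib_i(Z_i)\Big].
\]
Lemma \ref{lem:tensor} gives $W'_B=W_B$. Letting $B$ run through a countable family that separates points, we conclude that $\tilde g=g\circ(\tau,\dots,\tau)$ almost everywhere. \qed

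\subsection{Proof of (ii)}

The isometry $A$ of Step 1 only requires agreement at order $2m-1$. It is now onto, by (F1) applied to the second model. So (\ref{eq:range}) holds trivially.

For $f,f'\in\Dc$, the quantity $\langle r_bf,f'\rangle=\EE[b(Z)f(X)f'(X)]$ also has order $2m-1$. Hence $\langle\tilde r_b\,Af,Af'\rangle=\langle r_bf,f'\rangle$, and this extends to all $f,f'\in L^2(\mu)$. Since $A$ is unitary, $A(r_bf)=\tilde r_b\,Af$. Lemmas \ref{lem:tensor} and \ref{lem:map} give $Af=f\circ\tau$. Step 4 only uses order $m$, and it ends the proof. \qed

\section{Proofs of the negative results}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We use a kernel for which reading one bit of an observation takes $m-1$ other observations. Fix $D\ge2$. Let $\Xc$ be the disjoint union of the \emph{strings} $s\in\{-1,1\}^D$ and the \emph{keys} $(j,i)$, with $1\le j\le D$ and $1\le i\le m-1$. The value $g(x_1,\dots,x_m)$ reports which arguments are keys, and the values of these keys. If $x_1$ is a string and $(x_2,\dots,x_m)=((j,1),\dots,(j,m-1))$, it also reports the $j$-th bit of $x_1$.

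The covariate is uniform on a finite set, made of the keys and of some further indices $z$. If $Z$ is a key, then $X=Z$. If $Z$ is an index $z$, then $X$ is a string with law $p_z$. Let $S$ be the union of the supports of the $p_z$. Assumption \ref{a:complete} holds if the $p_z$ span $\Rb^S$. Assumption \ref{a:sep} holds if the functions $1,s_1,\dots,s_D$ span $\Rb^S$. The second model is the same, with laws $\tilde p_z$ in place of $p_z$.

Suppose that $p_z$ and $\tilde p_z$ have the same marginals on every set of $D-1$ bits, for all $z$, but that $p_z\neq\tilde p_z$ for some $z$. A sample of size $D(m-1)$ that contains a string misses at least one key. Given the covariates, its strings are independent, and only a fixed set of at most $D-1$ bits of each is read. So the models agree at order $D(m-1)$. They do not agree at order $D(m-1)+1$, since a whole string is then read with positive probability.

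\medskip
\emph{(a)} Take $D=3$ and $S=\{s:s_1s_2s_3=1\}$. On $S$, set $p_0=1/4$ and $p_j(s)=(1+s_j/2)/4$ for $j=1,2,3$. Both assumptions hold. On $\{-1,1\}^3$, set $\tilde p_z(s):=p_z(s)-s_1s_2s_3/8$. These are probability vectors with the same two-bit marginals as the $p_z$. The models agree at order $3m-3$ and not at order $3m-2$.

Next take $D=2$ and $z\in\{1,2,3\}$. Set
\[
p_1=\tilde p_1=\delta_{--},\qquad p_2=\tilde p_2=\delta_{-+},\qquad
p_3=\tfrac12(\delta_{+-}+\delta_{-+}),\qquad \tilde p_3=\tfrac12(\delta_{++}+\delta_{--}).
\]
In each model, the three laws are linearly independent and $S$ consists of three affinely independent points. So both models satisfy both assumptions. They agree at order $2m-2$ and not at order $2m-1$.

\medskip
\emph{(b)} Let $D$ be arbitrary and let $z$ range over $\{-1,1\}^D$. Set $p_z(s)=\frac12\1\{s=z\}+2^{-D-1}$ and $\tilde p_z(s)=p_z(s)+2^{-D-1}s_1\cdots s_D$. The matrix $(p_z(s))$ is positive definite, so Assumption \ref{a:complete} holds. The models agree at order $D(m-1)$ and not at the next one.

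\medskip
\emph{(c)} Fix $k$. Let $Z$ be uniform on $\{-1,1\}$, and let $X$ have the conditional density $1+Zh$ on $[0,1]$. Here $h$ ranges over a small sphere, centered at zero, in a space of dimension $2^k+1$ of bounded functions with integral zero. The function $\theta_k$ is a vector of $\Rb^{2^k}$ that depends continuously on $h$. By the Borsuk--Ulam theorem, some $h$ and $-h$ give the same $\theta_k$.

In both models $X$ is uniform, so Assumption \ref{a:sep} holds (see \ref{app:real}). A map that preserves the uniform law and the order is the identity almost everywhere. As $h\ne-h$, the conclusion of Theorem \ref{thm:main} fails. \qed

\subsection{Proof of Theorem \ref{thm:three}}\label{app:fold}

After an affine change of variable, $J=[-1,1]$. Let $\zeta:J\to J$ be the continuous map equal to $3x+2$, $-3x$ and $3x-2$ on the three successive thirds of $J$. It fixes $\pm1$. Write a Lipschitz function on $J$ as $F=L+w$, where $L$ is affine and the residual $w$ is orthogonal to the affine functions in $L^2(J)$. Define
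\[
\tilde F:=L+w\circ\zeta .
\]
The map $F\mapsto\tilde F$ is linear, fixes affine functions and preserves the values at $\pm1$. We claim that
\begin{equation}\label{eq:fold}
\int_J\tilde F_1\tilde F_2\,d\tilde F_3=\int_JF_1F_2\,dF_3
\end{equation}
for all Lipschitz functions $F_1,F_2,F_3$.

The inverse branches of $\zeta$ are $(y-2)/3$, $-y/3$ and $(y+2)/3$. They are affine, and their alternating sum is $y$. Changing variables on each third, we get, for $v$ integrable, $L$ affine and $w$ a residual,
\[
\int_Jv\circ\zeta=\int_Jv,\qquad
\int_JL\cdot(w\circ\zeta)=0,\qquad
\int_JL\cdot(v\circ\zeta)\,\zeta'=\int_JL\,v.
\]
By trilinearity, it is enough to prove (\ref{eq:fold}) when each $F_i$ is affine or is a residual. There are three cases.
\begin{itemize}
\item If $F_3$ is affine, use the first two identities.
\item If $F_3$ is a residual and $F_1,F_2$ are affine, integrate by parts. The boundary terms coincide. The remaining integrals vanish, because $(F_1F_2)'$ is affine.
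\item If $F_3$ and, say, $F_2$ are residuals, use the third identity. Take $(L,v)=(F_1,F_2F_3')$ if $F_1$ is affine, and $(L,v)=(1,F_1F_2F_3')$ otherwise.
\end{itemize}

Now apply this map on $J$ to each conditional distribution function $F_z$, and leave $F_z$ unchanged outside $J$. The slope of the affine part is
\[
\ell_z=\frac32\int_JxF_z(x)\,dx=\frac34\int_J(1-x^2)f_z(x)\,dx\ \in\ \big[\inf_Jf_z,\ \sup_Jf_z\big].
\]
The derivative of $\tilde F_z$ is $3f_z\circ\zeta-2\ell_z$ on the two outer thirds, and $4\ell_z-3f_z\circ\zeta$ on the middle third. By Assumption \ref{a:flat}, the first is positive and the second is nonnegative. So $\tilde F_z$ is a distribution function, which is measurable in $z$ and has no new atom. Since
\[
\theta_3(z_1,z_2,z_3)=\int F_{z_1}(x-)\,\big(1-F_{z_3}(x)\big)\,dF_{z_2}(x),
\]
equation (\ref{eq:fold}) gives $\tilde\theta_3=\theta_3$.

Finally, $\zeta(x+4/3)=\zeta(x)$ on the first third. So $\tilde F_z$ gives the same positive mass to the two outer thirds, for every $z$. The difference of their indicators shows that the new law violates Assumption \ref{a:complete}. This assumption depends only on $C$, because $X$ and $F_X(X)$ are almost surely functions of each other. Hence $\tilde C\ne C$. \qed

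\section{Proofs for real-valued responses}

\subsection{Proofs of Corollary \ref{cor:four} and Proposition \ref{prop:winner}}\label{app:real}

\begin{proof}[Proof of Corollary \ref{cor:four}]
Take $g=\tilde g=\1\{x_1\le x_2\}$. If $\int_{-\infty}^yh\,d\mu=0$ for $\mu$-almost every $y$, then $\int_0^uh\circ F_X^{-1}=0$ for almost every $u$, so $h=0$. Thus Assumption \ref{a:sep} holds.

Permuting the arguments of $\theta_4$ gives the conditional probabilities of the $24$ strict rankings. They sum to one, so the second model has no ties either. Hence $F_{\tilde X}$ is continuous and the models agree at order four. By Theorem \ref{thm:main}, $\1\{x\le y\}=\1\{\tau(x)\le\tau(y)\}$ for $\tilde\mu^{\otimes2}$-almost every $(x,y)$. Integrating in $x$ gives $F_{\tilde X}(\tilde X)=F_X(\tau(\tilde X))$ almost surely. As $(\tau(\tilde X),\tilde Z)$ has the law of $(X,Z)$, we get $\tilde C=C$.
\end{proof}

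For $h\in L^1(0,1)$, put $H(u):=\int_u^1h$. This function is bounded and continuous, and
\begin{equation}\label{eq:dual}
\int_0^1h\,C_t=\EE\big[H(U)\,\1\{Z\le t\}\big].
\end{equation}
So $h$ annihilates all the $C_t$ if and only if $\EE[H(U)\,|\,Z]=0$. By duality, we obtain the following lemma.

\begin{lemma}\label{lem:dense}
Under Assumption \ref{a:complete}, the functions $C_t$ span a dense subspace of $L^q(0,1)$ for every $1\le q<\infty$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:winner}]
For $j\ge0$,
\[
\int_0^1u^jC_t(u)C_{t'}(u)\,du=\EE\big[\vartheta_{j+3}\,\1\{Z_2\le t,\ Z_3\le t'\}\big].
\]
These numbers are the same in both models for $j\le2d+1$. Hence $A(u^jC_t):=u^j\tilde C_t$, for $0\le j\le d$, extends to a linear isometry of $L^2(0,1)$ such that $\langle u\,Af,Af'\rangle=\langle uf,f'\rangle$ for all $f,f'$.

Taking $t=(\infty,\dots,\infty)$ gives $Au=u$. If $Au^j=u^j$, then
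\[
\langle u^{j+1},Au^{j+1}\rangle=\langle u\,Au^j,Au^{j+1}\rangle=\|u^{j+1}\|^2,
\]
and so $Au^{j+1}=u^{j+1}$. The monomials of positive degree span a dense subspace. Therefore $A$ is the identity and $\tilde C=C$.

The case $d=0$ is Lemma \ref{lem:dense}. In the Gaussian scale family, $X^2$ is a complete statistic, and $X\mapsto-X$ corresponds to $U\mapsto1-U$. If $h$ annihilates all the $C_t$, then (\ref{eq:dual}) gives $H(u)+H(1-u)=0$, so $h(u)=h(1-u)$ almost everywhere. If $uh(u)$ has the same symmetry, then $h=0$. So $d=1$ is admissible.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:stable} and Corollary \ref{cor:exp}}\label{app:stable}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Under Assumption \ref{a:complete}, Lemma \ref{lem:dense} shows that the products $C_t(u)C_{t'}(v)$ span a dense subspace of $L^2([0,1]^2)$. So $\rho_C(R)\to0$, which proves the last claim.

We turn to the inequality, and $c$ denotes universal constants. Let $Vf(u):=\int_0^uf$. This operator has kernel $\1\{v<u\}$ and Hilbert--Schmidt norm $\|V\|_{HS}=2^{-1/2}$. We have
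\[
\Gamma_C(t,t')=\big(\langle1,C_t\rangle,\ \langle C_t,C_{t'}\rangle,\ \langle C_t,VC_{t'}\rangle\big).
\]
Put $\delta:=\|\Gamma_{\tilde C}-\Gamma_C\|_\infty\le1$. Fix $R$, points $t_1,\dots,t_R$ and a matrix $K$ as in the definition of $\rho_C(R)$, and let $\rho>0$ be the resulting error. Fix also an arbitrary $t_0$. Set $v_{-1}:=1$ and $v_i:=C_{t_i}$ for $0\le i\le R$, and define $\tilde v_i$ likewise. All these functions have norm at most one. Put
\[
\varepsilon:=\sqrt{(R+2)\delta},\qquad\eta:=(6R\varepsilon+3\rho)^{1/2}.
\]
It is enough to show that $\|\tilde v_0-v_0\|_\infty\le c\,\eta^{1/3}$. We may assume that $\eta\le1$, and then $\varepsilon\le\eta$.

\medskip
\emph{Step 1: a contraction that almost commutes with $V$.} Let $T:\Rb^{R+2}\to L^2(0,1)$ send the basis vectors to the $v_i$, and define $\tilde T$ likewise. The Gram matrices $T^*T$ and $\tilde T^*\tilde T$ differ by at most $\varepsilon^2$ in operator norm. The square root is operator monotone, so their square roots $|T|$ and $|\tilde T|$ differ by at most $\varepsilon$. Write $T=O|T|$ and $\tilde T=\tilde O|\tilde T|$, where $O$ and $\tilde O$ are isometries. Then $A:=\tilde OO^*$ is a contraction, and $\|Av_i-\tilde v_i\|\le\varepsilon$ for all $i$. Consequently,
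\[
\big|\langle v_i,(V-A^*VA)v_j\rangle\big|\le\delta+2\varepsilon\le3\varepsilon,\qquad1\le i,j\le R.
\]
Split $V$ into $\sum K_{ij}\,v_i\otimes v_j$ and a remainder of Hilbert--Schmidt norm $\rho$. This gives
\[
\|AV-VA\|_{HS}^2\le2\,\langle V,V-A^*VA\rangle_{HS}\le6R\varepsilon+2\sqrt2\,\rho\le\eta^2.
\]

\emph{Step 2: $A$ almost fixes low frequencies.} For $j\ge1$, let $e_j(u):=e^{\mathrm i\pi ju}$, so that $(I-\mathrm i\pi jV)e_j=1$. The inverse of $I-\mathrm i\pi jV$ is $f\mapsto f+\mathrm i\pi j\int_0^ue_j(u-v)f(v)\,dv$, which has norm at most $1+\pi j$. Moreover,
\[
(I-\mathrm i\pi jV)(Ae_j-e_j)=(A1-1)+\mathrm i\pi j\,(AV-VA)e_j.
\]
With $\gamma_j:=\|(AV-VA)e_j\|$, we obtain
\[
\|Ae_j-e_j\|\le(1+\pi j)(\varepsilon+\pi j\gamma_j).
\]
The same bound holds for the real part of $e_j$, since $A$ is a real operator. The $e_j$ with $j$ even are orthonormal, and so are those with $j$ odd. Hence $\sum_j\gamma_j^2\le2\eta^2$.

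\medskip
\emph{Step 3: conclusion.} Expand $v_0=\sum_{j\ge0}\alpha_j\cos(\pi ju)$. This function takes its values in $[0,1]$ and is $1$-Lipschitz, so $|\alpha_0|\le1$ and $\sum_jj^2\alpha_j^2\le1$. For every integer $M\ge1$, the Cauchy--Schwarz inequality gives
\[
\|Av_0-v_0\|\le\varepsilon+\sum_{j=1}^M|\alpha_j|(1+\pi j)(\varepsilon+\pi j\gamma_j)+\frac2M\le c\Big(M\eta+\frac1M\Big).
\]
Taking $M=\lceil\eta^{-1/2}\rceil$ yields $\|\tilde v_0-v_0\|\le c\,\eta^{1/2}$. The function $\tilde v_0-v_0$ is $1$-Lipschitz and vanishes at $0$. Therefore $\|\tilde v_0-v_0\|_\infty^3\le3\|\tilde v_0-v_0\|^2\le c\,\eta$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
For $N$ independent observations and a class of events of VC dimension at most $v$, the expected uniform deviation of the empirical frequencies is at most $c\sqrt{v/N}$ \cite[Chapter 13]{blm}. Each of the three families in (\ref{eq:events}) consists of a fixed event intersected with the lower orthants of $\Rb^{2p}$. Its VC dimension is thus at most $2p$.

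Changing one quadruple changes $\|\hat\Gamma-\Gamma_C\|_\infty$ by at most $1/N$. By the bounded differences inequality \cite[Chapter 6]{blm}, we have $\|\hat\Gamma-\Gamma_C\|_\infty\le c\sqrt{p/N}+x$ with probability at least $1-\exp(-2Nx^2)$. By (\ref{eq:est}),
\[
\|\Gamma_{\hat C}-\Gamma_C\|_\infty\le2\|\hat\Gamma-\Gamma_C\|_\infty+1/N.
\]
Since $\omega_C$ is nondecreasing, Theorem \ref{thm:stable} gives the bound. For the almost sure convergence, take $x^2=\log N/N$ and apply the Borel--Cantelli lemma.
\end{proof}

\section{Proofs for Section \ref{sec:appl}}\label{app:appl}

\begin{proof}[Proof of Corollary \ref{cor:copula}]
Put $U^{(i)}:=F_i(X^{(i)})$, and let $C^{(i)}$ be the distribution function of $(U^{(i)},Z)$. By Corollary \ref{cor:four}, the second model has continuous margins and the same functions $C^{(i)}$. The quantity
\[
\EE\Big[b(Z)\prod_{i=1}^qC^{(i)}_{t_i}(U^{(i)})\Big]
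=\EE\Big[b(Z_{q+1})\prod_{i=1}^q\1\big\{X^{(i)}_i\le X^{(i)}_{q+1},\ Z_i\le t_i\big\}\Big]
\]
has order $q+1$, so it is the same in both models. By Lemma \ref{lem:dense} and H\"older's inequality, the same is true of $\EE[b(Z)\prod_ih_i(U^{(i)})]$ for all bounded $h_1,\dots,h_q$. These expectations determine the joint law.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
Let $h$ satisfy the hypothesis of Assumption \ref{a:sep}. Then $\iint h(x)h(y)\varphi(|x-y|)\,d\mu(x)\,d\mu(y)=0$ for every indicator $\varphi$, and hence for $\varphi(s)=e^{-s^2}$. The Gaussian function has a positive Fourier transform, so the Fourier transform of the measure $h\,d\mu$ vanishes. Thus $h=0$, and Theorem \ref{thm:main} gives a map $\tau$ that preserves almost all distances.

Draw an independent sequence $y_1,y_2,\dots$ from $\tilde\mu$. Almost surely, $\tau$ preserves all distances between these points, and also their distances to almost every $x$. Almost surely too, finitely many of them, say $y_1,\dots,y_l$, affinely span the support of $\tilde\mu$. Choose an isometry $\iota$ of $\Rb^q$ with $\iota(y_i)=\tau(y_i)$ for $i\le l$. For almost every $x$, the points $\tau(x)$ and $\iota(x)$ are at the same distance from each $\iota(y_i)$, and $\iota(x)$ lies in the affine hull of the $\iota(y_i)$. This forces $\tau(x)=\iota(x)$.
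\end{proof}

\end{document}
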